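# On the Conjugate Gradient Iterates of a Superlinearly Convergent Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Liu and Nocedal showed that, near a regular solution, a trust region interior point method can decrease the barrier parameter with any order below two while taking one step per barrier problem. That step is the last iterate of a projected conjugate gradient (CG) iteration. We ask whether the earlier iterates keep the slacks positive, and how many of them there are. We assume exact arithmetic and full steps.

We determine, to leading order, the smallest slack along the CG path. All CG iterates can be kept feasible up to order $\sqrt2$. They cannot be kept feasible beyond it if the CG tolerance is below the linearization error and the active multipliers do not all change at the same relative rate along the central path.

For such tolerances we also minimize the total number of CG iterations over barrier sequences with orders bounded away from two, in the worst case over regular problems in Hilbert space. With $b$ active constraints, the infimum is asymptotically $\min\{b+1,6\}$ times the Chebyshev count for one system with the limiting reduced Hessian. For $b\ge5$ it is approached by the orders $4/3$ and $3/2$, followed by one nearly quadratic step.

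*Key words:* interior point method, conjugate gradient method, barrier parameter, fraction to the boundary rule, nonlinear programming.

## 1. Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

with finitely many equality constraints and $t$ inequality constraints. The variable $x$ lies in a real Hilbert space $X$, which may be finite dimensional, and transposes denote adjoints. Let $s$ be the slacks, $\lambda=(\lambda_E,\lambda_I)$ the multipliers, $z=(x,s,\lambda)$, and $L$ the Lagrangian. The optimality conditions of the barrier problem are

$$F_\mu(z)=\big(\nabla_xL,\ \ S\lambda_I-\mu e,\ \ h(x),\ \ g(x)+s\big)=0, \tag{1.2}$$

where $S=\mathrm{diag}(s)$ and $e$ is a vector of ones. We write $\lambda_i$ for the components of $\lambda_I$, and $\Lambda=\mathrm{diag}(\lambda_I)$.

The method of Byrd, Hribar and Nocedal [3] works in the scaled variables $(d_x,S^{-1}d_s)$. Suppose that $z$ approximately solves (1.2), and that $\mu$ has just been reduced to $\mu^+$. Define

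$$\hat A=\begin{pmatrix}A_h&A_g\\0&S\end{pmatrix},\qquad \hat W=\begin{pmatrix}\nabla^2_{xx}L&0\\0&S\Lambda\end{pmatrix},\qquad \hat\psi=\begin{pmatrix}\nabla f\\-\mu^+e\end{pmatrix},$$

where $A_h,A_g$ hold the constraint gradients. Let $P$ be the orthogonal projector onto the null space of $\hat A^T$, and let $v$ be the least norm solution of $\hat A^Tv=-(h,g+s)$. The CG method is applied on the range of $P$, from $w_0=0$, to

$$Hw=-r_0,\qquad H=P\hat WP,\qquad r_0=P(\hat\psi+\hat Wv). \tag{1.3}$$

Its iterate $w_n$ has residual $r_n=r_0+Hw_n$ and defines the trial point

$$(x^{(n)},s^{(n)})=(x,s)+\mathrm{diag}(I,S)(v+w_n).$$

The iteration stops at the first index $N$ for which $\|r_N\|\le\omega$, where $\omega$ is a given tolerance. The new point is $(x^+,s^+)=(x^{(N)},s^{(N)})$, and $\lambda^+$ minimizes $\|F_{\mu^+}(x^+,s^+,\cdot)\|$. As in the local analysis of Byrd, Liu and Nocedal [4], we take the trust region to be inactive and the step to be accepted.

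It is shown in [4] that if $\mu^+=\mu^{1+\delta}$ and $\omega=\mu^{1+\alpha}$, with $0<\delta<\min\{1,\alpha\}$, then one step solves each barrier problem. Moreover the fraction to the boundary rule

$$s^{(n)}\ge(1-\tau)s \tag{1.4}$$

holds for $n=N$ if $\tau$ is close enough to one. One motive for that analysis is that the CG iteration can be stopped as soon as it leaves the trust region [12]. It is natural to ask whether it can also be stopped as soon as it violates (1.4). It is also natural to ask which $\delta$ is cheapest when work is measured in CG iterations.

Both answers depend on the spread of the products $s_i\lambda_i$ of the active constraints. These products are, nearly, the small eigenvalues of $H$, and their spread is the error left by the *previous* step. We prove the following.

- The smallest active product $\lambda_is_i^{(n)}$ along the CG path is, to leading order, $\mu^+-D$. Here $D$ is the excess of the largest active product at $z$ over their mean (Theorem 3.1).
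- Order $\sqrt2$ is compatible with (1.4) for all $n$. No higher order is, if the steps are computed accurately and the active multipliers do not all change at the same relative rate (Theorem 3.3).
- With $b$ active constraints and accurate steps, the best worst-case constant in the total CG count is $\min\{b+1,6\}$ (Theorem 4.3). The upper bound holds for every regular problem. The lower bound holds for a class of infinite dimensional ones.

The local rate of primal-dual methods has been studied further by Gould, Orban, Sartenaer and Toint [7], Armand and Benoist [1], and Heeman and Forsgren [8]. These analyses concern the completed step. The implementation in [3] lets the CG iteration run past the bounds and enforces them afterwards. Zanetti and Gondzio [16] monitor intermediate Krylov iterates in a different formulation, and leave a rigorous description of them open. O'Neill and Wright [11] give global bounds on the CG work of a barrier method, which are powers of the inverse accuracy.

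The splitting of the spectrum that we use is analogous to that of the barrier Hessian [15]. Removing small eigenvalues by linear factors is due to Jennings [9] and to Axelsson and Lindskog [2]. Applied to each small eigenvalue, that device gives a constant that grows with $b$. We have not found the feasibility threshold, or the optimal constant, in the literature.

**Assumptions I.**

1. $F_0(z^*)=0$, $s^*\ge0$, $\lambda_I^*\ge0$ and $s^*+\lambda_I^*>0$. The active set $\mathcal B=\{i:s_i^*=0\}$ has $b\ge1$ elements.
2. The second derivatives of $f,h,g$ are Lipschitz continuous near $x^*$.
3. The gradients of the equality and active inequality constraints are linearly independent at $x^*$.
4. $\nabla^2_{xx}L(z^*)$ is uniformly positive definite on the orthogonal complement of these gradients.

**Assumptions II.** There are constants $\beta,\bar\gamma\in(0,1)$ such that, for all $k$,

$$\mu_{k+1}\le\bar\gamma\mu_k,\qquad \mu_k^2+\omega_k\le\mu_{k+1}^{1+2\beta},\qquad \omega_k\ge\mu_k^{1/\beta}. \tag{1.5}$$

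The point $z_0$ is near $z^*$, $\|F_{\mu_0}(z_0)\|\le\mu_0^{1+\beta}$, and $\mu_0$ is sufficiently small.

The three parameter strategies of [4] satisfy (1.5) near the solution.

**Notation.** Step $k$ leads from $z=z_k$, $\mu=\mu_k$ to $z^+=z_{k+1}$, $\mu^+=\mu_{k+1}$. We put $\gamma=\mu^+/\mu$ and $\ell=\ln(1/\mu)$. A step is called *accurate* if $\omega\le\mu^2/\ell$. The vector $\pi\in\mathbf R^b$ has components $\pi_i=s_i\lambda_i$, $i\in\mathcal B$, and mean $\bar\pi$. We set

$$\Pi=\mathrm{diag}(\pi),\qquad D=\max_i\pi_i-\bar\pi,\qquad \eta=D/\mu+\mu .$$

Note that $D\le\|F_\mu(z)\|$ and $|\pi_i-\bar\pi|\le bD$. The letters $c,C$ denote positive constants. These constants, and the symbols $O$ and $o$ (as $\mu\to0$), depend only on the problem and on $\beta,\bar\gamma$.

## 2. The Structure of the CG Iteration

Assumptions I imply that $F_0'(z^*)$ has a bounded inverse. Let $\dot z=F_0'(z^*)^{-1}(0,e,0,0)$ be the tangent of the central path. If $z$ is near $z^*$ and

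$$\|F_\mu(z)\|\le\mu^{1+\beta}, \tag{2.1}$$

then $z=z^*+\mu\dot z+O(\mu^{1+\beta})$ and $\eta=O(\mu^\beta)$. For $i\in\mathcal B$ we have $\dot s_i=1/\lambda_i^*$. We define the relative rates of change of the active multipliers, and their spread, by

$$a_i=\dot\lambda_i/\lambda_i^*,\qquad D_*=\max_{i\in\mathcal B}a_i-\frac1b\sum_{i\in\mathcal B}a_i .$$

Let $E$ embed $\mathbf R^b$ in $X\times\mathbf R^t$ as the active slack coordinates, and let a subscript $*$ denote evaluation at $z^*$. The matrix $\hat A_*$ has full column rank, $\hat A_*^TE=0$, and $\hat W_*E=0$. Hence the range of $P_*$ is the orthogonal sum of the range of $E$ and a subspace $\mathcal T$.

A vector in $\mathcal T$ has its $x$-part tangent to the active constraints, and its slack part is bounded by a multiple of its $x$-part. By Assumption I-4, the restriction $H_0$ of $H_*$ to $\mathcal T$ is uniformly positive definite. Fix an interval $[m,M]$, $0<m<M$, containing its spectrum, and put

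$$\sigma=\ln\frac{\sqrt M+\sqrt m}{\sqrt M-\sqrt m}.$$

The Chebyshev bound for reducing the error by a factor $\epsilon$ in a system with matrix $H_0$ is about $\sigma^{-1}\ln(1/\epsilon)$ iterations. Finally, write $P_*(0,e)=Ee+r_*$ with $r_*\in\mathcal T$.

**Lemma 2.1** *Suppose that Assumptions I and (2.1) hold, that $\gamma\le\bar\gamma$, and that $\mu$ is small. There is an isometry $U=E+O(\mu)$ from $\mathbf R^b$ onto an invariant subspace of $H$ such that*

$$G\equiv U^THU=\Pi+O(\mu^2),\qquad u\equiv U^Tr_0=\pi-\mu^+e+O(\mu^2). \tag{2.2}$$

*The rest of the spectrum of $H$ lies in $[m-C\mu,M+C\mu]$. Moreover*

$$r_0=(1-\gamma)\mu\,(Ee+r_*)+O(\mu^{1+\beta}). \tag{2.3}$$

**Proof.** The operator $\tilde H=P\hat WP+M(I-P)$ differs from $\tilde H_*$ by $O(\mu)$. The kernel of $\tilde H_*$ is the range of $E$, and the rest of its spectrum lies in $[m,M]$. Thus $\tilde H$ has $b$ eigenvalues of size $O(\mu)$, and the rest of its spectrum is as stated. The spectral projector $Q$ of these $b$ eigenvalues satisfies $Q=EE^T+O(\mu)$, and its range lies in that of $P$.

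Take $U=QE(E^TQE)^{-1/2}=E+R$, where $R=O(\mu)$. Since $\hat WE=E\Pi$ and $\Pi=O(\mu)$,

$$G=U^T\hat WU=\Pi+R^TE\Pi+\Pi E^TR+R^T\hat WR=\Pi+O(\mu^2).$$

The vector $\hat\psi+\hat A\lambda$ consists of the first two blocks of $F_{\mu^+}(z)$, so it equals $(1-\gamma)\mu(0,e)+O(\mu^{1+\beta})$. Also $v=O(\mu^{1+\beta})$ and $r_0=P(\hat\psi+\hat A\lambda+\hat Wv)$. This gives (2.3), and

$$u=E^T(\hat\psi+\hat A\lambda)+\Pi E^Tv+O(\mu^2)=\pi-\mu^+e+O(\mu^2).\qquad\square$$

Let $\xi_1\le\dots\le\xi_b$ be the eigenvalues of $G$. They equal $\mu(1+o(1))$, so $H$ is positive definite and the CG iteration stops. By (2.2),

$$G=\bar\pi I+O(\mu\eta),\qquad u=(\bar\pi-\mu^+)\,(e+O(\eta)),\qquad \bar\pi-\mu^+\ge c\mu. \tag{2.4}$$

We write $\check w$ for the component of a vector $w$ orthogonal to the range of $U$.

The first estimate in the next lemma is that of [4, Section 4]. The second identifies the leading term of the error.

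**Lemma 2.2** *Under Assumptions I and II, all iterates satisfy (2.1) and have $s,\lambda_I>0$, and*

$$\|F_{\mu^+}(z^+)\|\le C(\mu^2+\omega). \tag{2.5}$$

*If the step is accurate, then*

$$\pi_i^+=\mu^++(1-\gamma)^2\mu^2\,(a_i+o(1)),\qquad i\in\mathcal B. \tag{2.6}$$

**Proof.** Suppose that $z$ satisfies (2.1), and let $(d_x,d_s)=(x^+-x,s^+-s)$. The vector $\hat\psi+\hat W(v+w_N)-r_N$ lies in the range of $\hat A$, so it can be written as $-\hat A(\lambda+d_\lambda)$. Then $d=(d_x,d_s,d_\lambda)$ satisfies

$$F_0'(z)d=-F_{\mu^+}(z)+(r_N,0,0).$$

Hence $d=-(1-\gamma)\mu\dot z+O(\mu^{1+\beta})$ and $\|F_{\mu^+}(z+d)\|\le\omega+C\mu^2$.

The least squares estimate does not increase this norm. Since $\hat A$ has full column rank, it changes the multipliers by $O(\mu^2+\omega)$. This proves (2.5), and (1.5) then gives (2.1) at $z^+$. All products $s_i^+\lambda_i^+$ are positive. By strict complementarity one factor of each is positive, and so both are.

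At $z+d$ the $i$-th product is exactly $\mu^++d_{s_i}d_{\lambda_i}$ plus a component of $r_N$. For $i\in\mathcal B$, the change of multipliers alters it by $O(\mu(\mu^2+\omega))$. Since $\dot s_i\dot\lambda_i=a_i$, we obtain (2.6). $\square$

We use the following standard properties of the CG method; see [10], [12] and [13, Theorems 3.3.1, 3.3.2, 3.41.2].

- The residual $r_n$ is orthogonal to $\mathcal K_n=\{q(H)r_0:\deg q<n\}$, and $w_n$ is the $H$-orthogonal projection of $-H^{-1}r_0$ on $\mathcal K_n$. Also $\|w_n\|\le\|H^{-1}r_0\|$.
- We have $r_n=p_n(H)r_0$, where $p_n(\xi)=\prod_{l=1}^n(1-\xi/\rho_l)$ and $\xi_1\le\rho_1<\dots<\rho_n$. The root $\rho_1$ is the minimum of the Rayleigh quotient of $H$ on $\mathcal K_n$.
- The roots of $p_n$ and $p_{n+1}$ interlace. An open interval free of spectrum contains at most one root of $p_n$. We apply this to $(\xi_b,m/2)$, which we call the *gap*.

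**Lemma 2.3** *Suppose that Assumptions I and II hold, and let $1\le j\le b$. If $j=b$, or if $\mu\eta^j\le\omega/\ell$, then*

$$\sigma N\le(j-1)\ell+\ln(1/\omega)+O(\ln\ell). \tag{2.7}$$

*In particular, $N=O(\ell)$ at every step.*

**Proof.** Let $n=\lceil\sigma^{-1}((j-1)\ell+\ln(1/\omega)+\ln\ell)\rceil$, which is $O(\ell)$ by (1.5). Let $q$ be the Chebyshev polynomial of degree $n-j$ for $[m-C\mu,M+C\mu]$, normalized by $q(0)=1$. Put

$$p(\xi)=q(\xi)\prod_{l=1}^j(1-\xi/\xi_l).$$

On the spectrum of $G$ we have $|p|\le C\eta^j$, and $p=0$ there if $j=b$. On the rest of the spectrum, $|p|\le C\mu^{-j}e^{-\sigma n}$. Since $r_0=O(\mu)$, we get $\|p(H)r_0\|\le C\omega/\ell$.

Suppose that $N>n$. Because $p(0)=1$, the vector $p(H)r_0$ is an affine combination of the orthogonal vectors $r_0,\dots,r_n$. Each of these has norm greater than $\omega$, so $\|p(H)r_0\|\ge\omega/\sqrt{n+1}$. This is a contradiction for small $\mu$. $\square$

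The last argument is the known relation between Galerkin and minimal residuals [5].

## 3. Feasibility of the CG Iterates

The exact Newton step divides each active slack by roughly $1/\gamma$. Before it can distinguish the small eigenvalues, the CG iteration treats them as if all were equal to $\bar\pi$. The following theorem shows that this stage always occurs when it matters, and that no other stage is worse.

**Theorem 3.1** *Under Assumptions I and II,*

$$\min_{0\le n\le N}\ \min_{i\in\mathcal B}\ \lambda_is_i^{(n)}=\mu^+-D+o(\mu^++D). \tag{3.1}$$

*Moreover $(x^{(n)},s^{(n)})=(x,s)+O(\sqrt\mu)$ for all $n\le N$.*

**Proof.** We have $\|w_n\|\le\|H^{-1}r_0\|=O(1)$ and $w_n^THw_n\le r_0^TH^{-1}r_0=O(\mu)$. Hence $\check w_n=O(\sqrt\mu)$. Since $U=E+O(\mu)$ and $SE=O(\mu)$ on the slack coordinates, the last assertion follows.

Put $\gamma'=\mu^+/\bar\pi=\gamma(1+o(1))$ and $\mathcal E=\eta^2+\gamma\eta+\mu$. By (1.5), $\mu\mathcal E=o(\mu^++D)$. We divide the proof of (3.1) into three parts.

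*Part I: a formula for the slacks.* Let $0<\xi\le\frac43\xi_1$, and put $\theta_l=1-|1-\xi/\rho_l|$. Then $\theta_l\in[0,1]$ and $\xi/\rho_l\le2\theta_l$. In the expansion of

$$\prod_l\big(\theta_l+(1-\theta_l)\big)=1,$$

the terms with exactly one factor $\theta_l$ sum to at most one, and so do the terms with exactly two. Therefore

$$|p_n(\xi)|\le1,\qquad|\xi^2p_n''(\xi)|\le8,\qquad \kappa_n\equiv-\xi_1p_n'(\xi_1)\in[0,1].$$

For the last relation we have used that $\theta_l=\xi_1/\rho_l$ at $\xi=\xi_1$. Define $\nu_n=p_n(\xi_1)-\kappa_n(\bar\pi-\xi_1)/\xi_1$. Taylor's theorem gives

$$p_n(G)=\nu_nI-\frac{\kappa_n}{\xi_1}(G-\bar\pi I)+O(\eta^2),\qquad \nu_n=p_n(\bar\pi)+O(\eta^2). \tag{3.2}$$

By (2.2), the vector $y=G^{-1}u$ satisfies

$$y=e-\mu^+\Pi^{-1}e+O(\mu)=(1-\gamma')e+O(\gamma\eta+\mu).$$

Also $E^T(v+w_n)=U^Tw_n+O(\mu)=-y+p_n(G)y+O(\mu)$. Combining these with (3.2), we have for $i\in\mathcal B$

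$$\frac{s_i^{(n)}}{s_i}=\gamma'+(1-\gamma')\Big[\nu_n-\kappa_n\frac{\pi_i-\bar\pi}{\xi_1}\Big]+O(\mathcal E). \tag{3.3}$$

*Part II: the lower bound.* Since $r_n$ is orthogonal to $w_n=H^{-1}(r_n-r_0)$, we have $r_0^TH^{-1}r_n=r_n^TH^{-1}r_n$. Splitting this identity along the range of $U$ and its complement gives

$$u^Tp_n(G)y\ \ge\ \check r_n^TH^{-1}\check r_n-\check r_0^TH^{-1}\check r_n\ \ge\ -\tfrac14\check r_0^TH^{-1}\check r_0\ \ge\ -C\mu^2. \tag{3.4}$$

By (2.2), $e^T(G-\bar\pi I)e=O(\mu^2)$. Together with (2.4), this shows that

$$e_1^T(G-\bar\pi I)e_2=O(\mu^2+\mu\eta^2)\quad\text{whenever } e_1,e_2=e+O(\eta). \tag{3.5}$$

By (3.2) and (3.5), the left side of (3.4) is $\nu_nu^Ty+O(\mu^2+\mu\eta^2)$. Since $u^Ty\ge c\mu$, we obtain $\nu_n\ge-C\mathcal E$. Now (3.3) gives

$$s_i^{(n)}/s_i\ge\gamma'-D/\xi_1-C\mathcal E .$$

Multiplying by $\pi_i=\mu(1+o(1))$ proves the lower bound in (3.1).

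*Part III: the bound is attained.* By Lemma 2.2, $\lambda_is_i^{(N)}=\mu^+(1+o(1))$ for $i\in\mathcal B$. This settles the case $D\le(\mu^+)^{1+\beta}$. In the remaining case, (1.5) gives $\mu^2+\omega=o(D)$.

Call an index $n\le N$ *early* if $p_n$ has at most one root in $(0,\sqrt\mu\,]$. The indices 0 and 1 are early, and by interlacing the early indices form an initial segment.

Let $q$, with $q(0)=1$, be a factor of some $p_n$, $n\le N$, all of whose roots exceed $\sqrt\mu$. At most one of these roots lies in the gap, and $N=O(\ell)$. So the sum of their reciprocals is $O(\mu^{-1/2})$, and

$$q(\xi)=1+O(\sqrt\mu),\qquad \xi q'(\xi)=O(\sqrt\mu),\qquad 0\le\xi\le2\mu. \tag{3.6}$$

For an early $n\ge1$ we can write $p_n=(1-\xi/\rho_1)q$ with such a $q$. It follows that

$$\kappa_n=\xi_1/\rho_1+o(1),\qquad \nu_n+\kappa_n=1+o(1). \tag{3.7}$$

We claim that $N$ is not early. Note that $N\ge1$, since $\|r_0\|\ge c\mu>\omega$. If $N$ were early, (3.6) would give $\omega\ge\frac12\|(I-G/\rho_1)u\|$. If $\rho_1\ge2\xi_b$, the right side is at least $c\mu$. Otherwise it is at least $cD-C\mu^2$, by (2.2), (2.4) and $\max_i|\rho_1-\pi_i|\ge D/2$. Both bounds contradict $\mu^2+\omega=o(D)$.

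Let $n$ be the last early index, so that $1\le n<N$. Write

$$p_{n+1}(\xi)=(1-\xi/\rho_1')(1-\xi/\rho_2')\,\tilde q(\xi),\qquad \rho_1'<\rho_2'\le\sqrt\mu,$$

where $\rho_1',\rho_2'$ are the two smallest roots. They cannot both lie in the gap, so $\rho_1'\in[\xi_1,\xi_b]$. By interlacing, the roots of $\tilde q$ exceed $\sqrt\mu$, so (3.6) holds for $\tilde q$. Define

$$\phi=\tilde q(H)r_0\in\mathcal K_n,\qquad \phi'=(I-H/\rho_1')\phi\in\mathcal K_{n+1}.$$

The orthogonality of $\phi'$ and $r_{n+1}$ reads $\phi'^TH\phi'=\rho_2'\|\phi'\|^2$. Hence

$$(m/2-\sqrt\mu)\,\|\check\phi'\|^2\le\sqrt\mu\,\|U^T\phi'\|^2\le\sqrt\mu\,\|U^T\phi\|^2 .$$

Since $\|\check\phi'\|\ge(c/\mu)\|\check\phi\|$, we get $\|\check\phi\|\le C\mu\|U^T\phi\|$. By (2.4) and (3.6), $U^T\phi=\tilde q(G)u$ is a nonzero multiple of $e+O(\eta)$. The minimum property of the smallest root $\rho_1$ of $p_n$, together with (3.5), now yields

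$$\xi_1\le\rho_1\le\frac{\phi^TH\phi}{\|\phi\|^2}\le\bar\pi+C\mu\mathcal E .$$

Thus $\kappa_n=1+o(1)$ by (3.7), and $\nu_n\le C\mathcal E$ by (3.2) and (3.6). For the index $i$ with the largest product, (3.3) gives

$$\lambda_is_i^{(n)}\le\mu^+-D+o(\mu^++D).\qquad\square$$

Let $0\le1-\tau\le\gamma/2$, which ensures that the completed step satisfies (1.4). When $D$ is much larger than $\mu^+$, the CG path violates (1.4) and later returns. The next result shows that it is harmful to stop at the violation.

**Corollary 3.2** *Suppose that Assumptions I and II hold, and consider a sequence of steps with $\mu\to0$, $\mu^+=o(D)$ and $0\le1-\tau\le\gamma/2$. Let $(\bar x,\bar s)$ be the first point on the polygonal path through the trial points at which a bound in (1.4) becomes active. Then, for small $\mu$ and every choice of multipliers $\bar\lambda$,*

$$\|F_{\mu^+}(\bar x,\bar s,\bar\lambda)\|\ge cD .$$

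*In particular, a barrier stopping test with tolerance proportional to $\mu^+$ fails there.*

**Proof.** A slack is negative at the last early index, so $(\bar x,\bar s)$ lies between two early trial points. Formula (3.3) holds there with interpolated values $\nu,\kappa$. By (3.7), and since $\nu_0=1$ and $\kappa_0=0$, we have $\nu+\kappa=1+o(1)$.

The bound that becomes active belongs to an index in $\mathcal B$, whose ratio in (3.3) is then $1-\tau=o(1)$. Hence $\nu=o(1)$ and $\kappa=1+o(1)$. Subtract (3.3) for the largest product from (3.3) for an index $i$ with $\pi_i\le\bar\pi$. Since $\bar s\ge0$, this gives $\bar s_i\ge cD$.

If $\|F_{\mu^+}(\bar x,\bar s,\bar\lambda)\|\le D$, then $\bar\lambda=\lambda^*+o(1)$, because $(\bar x,\bar s)\to(x^*,s^*)$ and $\hat A_*$ has full column rank. In that case $\bar s_i\bar\lambda_i-\mu^+\ge cD$, with a smaller constant $c$. $\square$

Since $D$ is inherited from the previous step, (3.1) links three consecutive barrier parameters.

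**Theorem 3.3** *Suppose that Assumptions I and II hold.*

*(i) If $\mu_{k-1}^2+\omega_{k-1}=o(\mu_{k+1})$, then for large $k$ every CG iterate satisfies (1.4) with $1-\tau=\gamma/2$.*

*(ii) Suppose that the steps are accurate and that the numbers $a_i$, $i\in\mathcal B$, are not all equal. If every CG iterate of every late step has nonnegative slacks, then*

$$\liminf_{k\to\infty}\frac{\mu_{k+1}}{(1-\gamma_{k-1})^2\mu_{k-1}^2}\ \ge\ D_*>0, \tag{3.8}$$

*and the R-order of convergence of $\{z_k\}$ is at most $\sqrt2$. Conversely, if the lower limit in (3.8) exceeds $D_*$, every CG iterate of every late step has positive slacks.*

**Proof.** In (i), (2.5) gives $D_k=o(\mu_{k+1})$, and the claim follows from Theorem 3.1.

In (ii), (2.6) gives $D_k=(1-\gamma_{k-1})^2\mu_{k-1}^2(D_*+o(1))$. Theorem 3.1 then yields both (3.8) and the converse. By (3.8), $\ell_{k+1}\le2\ell_{k-1}+C$, so $\ell_k=O(2^{k/2})$. The bound on the R-order follows because $\|z_k-z^*\|/\mu_k\to\|\dot z\|>0$. $\square$

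The order $\sqrt2$ is attained. Indeed, the rule $\mu^+=C_0\mu^{\sqrt2}$ satisfies the converse in (ii) when $C_0^{1+\sqrt2}>D_*$. The obstruction is already present in the problem of minimizing $x_1+x_2+\frac12x_1^2$ over $x\ge0$, where $a=(1,0)$ and $D_*=\frac12$.

## 4. The Number of CG Iterations

By Lemma 2.3, each root that the CG iteration places among the small eigenvalues costs at most about $\ell/\sigma$ iterations. We now show that this price is exact, and use it to compare barrier sequences. In a fixed finite dimension the CG method terminates, so an asymptotic lower bound needs an infinite dimensional problem.

**Assumptions III.** The spectral measure of $H_0$ with respect to $r_*$ is at least a positive multiple of Lebesgue measure on $[m,M]$. The numbers $a_i$, $i\in\mathcal B$, are distinct.

Such problems exist for all $b$, $m$ and $M$. In $L^2[m,M]$, let $\mathbf 1$ be the positive constant function of unit norm, let $T$ be multiplication by the independent variable, and let $B=(I+\mathbf 1\mathbf 1^T)^{1/2}$. Consider

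$$\text{minimize }\sum_{i=1}^b\Big(x_i+\frac i2x_i^2\Big)+\frac12y^TBTBy\quad\text{subject to}\quad x\ge0,\quad\mathbf 1^Ty\le1 .$$

Here $a_i=i$. The vector $By$ is an isometric coordinate on $\mathcal T$, in which $H_0=T$ and $r_*=-\mathbf 1/\sqrt2$.

**Lemma 4.1** *Suppose that Assumptions I–III hold. At step $k$, let $j$ be the smaller of $b$ and the number of roots of $p_N$ in $(0,2\mu]$. Then $j\ge1$ and*

$$\sigma N\ge(j-1)\ell+\ln(1/\omega)-O(\ln\ell). \tag{4.1}$$

*If, in addition, $j<b$, step $k-1$ is accurate, and $\gamma_{k-1}$ is sufficiently small, then*

$$j\,(2\ell_{k-1}-\ell_k)\ \ge\ \ln(1/\omega_k)-\ell_k-C. \tag{4.2}$$

**Proof.** Write $\|p\|_\infty$ for the maximum of $|p|$ on $[m,M]$. Let $\Gamma$ be the ellipse with foci $m,M$ whose semiaxes sum to $(1+1/\ell)(M-m)/2$. Since $N=O(\ell)$, Bernstein's inequality gives $|p_N|\le C\|p_N\|_\infty$ on $\Gamma$.

The distance from $\Gamma$ to $[m,M]$ is at least $c\ell^{-2}$. Thus $\Gamma$ encloses all the spectrum of $\tilde H$ and of $\tilde H_*$ except for the $b$ small eigenvalues. On $\Gamma$ the two resolvents have norm $O(\ell^2)$ and differ by $O(\ell^4\mu)$. Cauchy's formula and (2.3) give

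$$\check r_N=(1-\gamma)\mu\,p_N(H_0)r_*+O\big(\ell^4\mu^{1+\beta}\|p_N\|_\infty\big).$$

By Assumptions III and Nikolskii's inequality $\|p\|_\infty\le C(1+\deg p)\|p\|_{L^2[m,M]}$ (see [6, Chapter 4]), we obtain

$$\omega\ge\|\check r_N\|\ge c\mu\ell^{-1}\|p_N\|_\infty .$$

Each of $j$ small roots contributes to $p_N$ a factor of modulus at least $c/\mu$ on $[m,M]$. The remaining factor $q$ has $q(0)=1$ and degree at most $N$. By the extremal property of the Chebyshev polynomials, $\|q\|_\infty\ge1/\cosh(\sigma N)\ge e^{-\sigma N}$. This proves (4.1).

Now let $j<b$. Of the roots above $2\mu$, at most one lies in the gap, and the others are at least $m/2$. Since $N\mu\to0$, every eigenvalue $\xi$ of $G$ satisfies

$$|p_N(\xi)|\ge c\prod_{l=1}^j\frac{|\rho_l-\xi|}{\mu}. \tag{4.3}$$

If $j=0$, this gives $\omega\ge c\|u\|$, which contradicts (1.5) and (2.4).

Under the additional hypotheses, (2.6) shows that the products $\pi_i$ are separated by at least $c\mu_{k-1}^2$. Since $G=\Pi+O(\gamma_{k-1}^2\mu_{k-1}^2)$, the eigenvalues of $G$ are separated in the same way, and its eigenvectors are within $O(\gamma_{k-1}^2)$ of the coordinate vectors. By (2.4), the component of $u$ along each eigenvector has modulus at least $c\mu_k$.

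As $j<b$, some eigenvalue is at a distance of at least $c\mu_{k-1}^2$ from all $j$ small roots. Hence (4.3) gives $\omega_k\ge c\mu_k(\mu_{k-1}^2/\mu_k)^j$, which is (4.2). $\square$

We first treat a fixed order. This covers Strategies 2 and 3 of [4].

**Theorem 4.2** *Suppose that Assumptions I and II hold. Let $\mu_{k+1}/\mu_k^{1+\delta}$ and $\omega_k/\mu_k^{1+\alpha}$ be bounded above and away from zero, where $0<\delta<\min\{1,\alpha\}$. Put*

$$\zeta=\frac{\min\{1,\alpha\}-\delta}{1+\delta},\qquad J=\min\{b,\ \lfloor\alpha/\zeta\rfloor+1\}.$$

*Then, as $K\to\infty$,*

$$\sum_{k<K}N_k\le\Big(\frac{J+\alpha}{\delta}+o(1)\Big)\frac{\ln(1/\mu_K)}{\sigma}. \tag{4.4}$$

*Equality holds if Assumptions III hold, $\alpha>1$, and $\alpha/\zeta$ is not an integer.*

**Proof.** By (2.5), $\eta_k=O(\mu_k^\zeta)$. Either $J=b$ or $J\zeta>\alpha$, so Lemma 2.3 gives $\sigma N_k\le(J+\alpha+o(1))\ell_k$. Since $\ell_{k+1}-\ell_k=\delta\ell_k+O(1)$, summation gives (4.4).

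If $\alpha>1$, the late steps are accurate and $2\ell_{k-1}-\ell_k=\zeta\ell_k+O(1)$. By (4.2), the number $j$ of Lemma 4.1 equals $b$ or satisfies $j\zeta\ge\alpha-o(1)$. If $\alpha/\zeta$ is not an integer, then $j\ge J$ for large $k$, and (4.1) gives the reverse inequality. $\square$

We now allow any barrier sequence, including one that depends on the iterates and on the target accuracy.

**Theorem 4.3** *Suppose that Assumptions I hold, and let $b^*=\min\{b+1,6\}$.*

*(i) Suppose that Assumptions II and III hold and that all steps are accurate. For fixed $\mu_0$, any run with $\mu_K\le\epsilon$ satisfies*

$$\sum_{k<K}N_k\ge(b^*-o(1))\,\frac{\ln(1/\epsilon)}{\sigma}\qquad\text{as }\epsilon\to0 .$$

*(ii) Let $C'>b^*$. There are $\beta,\bar\gamma$ such that, for every starting point allowed by Assumptions II and all small $\epsilon$, some run with $\omega_k=\mu_k^2/\ell_k$ satisfies (1.5), reaches $\mu_K=\epsilon$, and has*

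$$\sum_{k<K}N_k\le C'\,\frac{\ln(1/\epsilon)}{\sigma}.$$

*Its last step has order just below 2. If $b\le5$, its other steps can have order just below 2. If $b\ge5$, they can have order just below $4/3$, or just below $3/2$.*

**Proof.** (i) For $k\ge1$, let $j$ be as in Lemma 4.1. We claim that

$$(j+1)\ell_k\ \ge\ 2b^*(\ell_k-\ell_{k-1})-C. \tag{4.5}$$

There are three cases.

*Case I: $\ell_k\le\frac65\ell_{k-1}$.* Then $12(\ell_k-\ell_{k-1})\le2\ell_k$, and (4.5) follows from $j\ge1$.

*Case II: $j=b$.* By (1.5), $\ell_k\le2\ell_{k-1}$. Hence $2(b+1)(\ell_k-\ell_{k-1})\le(b+1)\ell_k$.

*Case III: $j<b$ and $\ell_k>\frac65\ell_{k-1}$.* Here $\gamma_{k-1}\le\mu_0^{1/5}$ is small, so (4.2) applies. Since $\ln(1/\omega_k)\ge2\ell_k$, it gives

$$\ell_k-\ell_{k-1}\le\frac{j-1}{2j}\,\ell_k+C .$$

The inequality $6(j-1)/j\le j+1$ is equivalent to $(j-2)(j-3)\ge0$, which holds for every integer $j$. This proves the claim.

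By (4.1) and (4.5),

$$\sigma N_k\ge\big(1-O(\ell_k^{-1}\ln\ell_k)\big)\,2b^*(\ell_k-\ell_{k-1}).$$

Summing over $1\le k\le K-1$ gives $\sigma\sum N_k\ge(2b^*-o(1))\ell_{K-1}$. It remains to note that $2\ell_{K-1}\ge\ell_K\ge\ln(1/\epsilon)$.

(ii) Fix $\delta,\delta'\in(0,1)$ and $j\le b$ such that either $j=b$ or $\delta<(j-1)/(j+1)$. Choose $\beta<\frac12$ with $(1+2\beta)(1+\max\{\delta,\delta'\})<2$, and let $\bar\gamma=\frac12$. Define

$$\mu_{k+1}=\mu_k^{1+\delta_\epsilon}\quad(k<K-1),\qquad \mu_K=\mu_{K-1}^{1+\delta'} .$$

Here $K$ is the least integer for which some $\delta_\epsilon\le\delta$ gives $\mu_K=\epsilon$. Then $\delta_\epsilon\to\delta$ as $\epsilon\to0$, and (1.5) holds.

By (2.5), $\eta_k=O(\mu_k^{(1-\delta)/(1+\delta)})$ for $1\le k<K$. If $j<b$, then $j(1-\delta)/(1+\delta)>1$. In either case Lemma 2.3 applies for large $\ell_k$, and gives $\sigma N_k\le(j+1+o(1))\ell_k$. Summing the geometric series,

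$$\sigma\sum_{k<K}N_k\le\Big(\frac{(j+1)(1+\delta)}{\delta\,(1+\delta')}+o(1)\Big)\ln\frac1\epsilon .$$

Let $\delta'\to1$. For $j=b$ and $\delta\to1$, the constant tends to $b+1$. For $\delta\to(j-1)/(j+1)$, it tends to $j(j+1)/(j-1)$, which equals 6 for $j=2$ and for $j=3$. The corresponding orders $1+\delta$ are $4/3$ and $3/2$. $\square$

## 5. Practical Choices of the Parameters

We summarize what these results say about the strategies of [4], under Assumptions I and II.

**Linear decrease.** If $\mu^+=\gamma\mu$ with $\gamma$ fixed, all late CG iterates are feasible by Theorem 3.3(i). However, under Assumptions III each step costs at least a multiple of $\ell$ iterations, by (4.1). The total is then of order $\ln^2(1/\epsilon)$, whereas (4.4) is of order $\ln(1/\epsilon)$.

**Fixed superlinear order.** Let $\mu^+=\mu^{1+\delta}$ and $\omega=\mu^{1+\alpha}$. All late CG iterates are feasible if

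$$(1+\delta)^2<1+\min\{1,\alpha\}.$$

If instead $(1+\delta)^2>2$, $\alpha>1$ and $D_*>0$, then every late step passes through a point with a negative slack. Corollary 3.2 applies to each of these steps.

For $\alpha>1$ we have $J=b$ or $\delta<(J-1)/(J+1)$. The constant in (4.4) therefore exceeds $b+1$ or $(J+1)^2/(J-1)$, respectively. The table gives its limit as $\alpha$ decreases to 1 and the order increases to the value shown, for $b\ge8$ and $D_*>0$.

| Order $1+\delta$ | $J$ | Constant in (4.4) | All late CG iterates feasible |
|---|---|---|---|
| $4/3$ | 2 | $9$ | yes |
| $\sqrt2$ | 3 | $4(\sqrt2+1)\approx9.66$ | yes |
| $3/2$ | 3 | $8$ | no |
| $8/5$ | 4 | $25/3$ | no |
| $2$ | $b$ | $b+1$ | no |

For $b\ge8$ and $\alpha>1$, the best constant is thus approached at order $3/2$. Among the orders up to $\sqrt2$, it is approached at $4/3$. The exponent $3/2$ happens to be the default in [14], where the linear systems are solved directly.

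**A safeguard.** Since $D\le\|F_\mu(z)\|$, Theorem 3.1 shows that the condition

$$\mu^+\ge3\|F_\mu(z)\|$$

keeps every CG iterate within (1.4), for small $\mu$ and $1-\tau\le\gamma/2$. It needs no estimate of the active set, and its right side is already computed for the barrier stopping test.

## 6. Final Remarks

The conditions in [4] compare $\mu^+$ with the square of the error in the last barrier problem, and that is enough for the completed step. For the whole CG path, $\mu^+$ must exceed the spread $D$, which is of the first order in that error. This is why the limiting order falls from 2 to $\sqrt2$.

Theorem 3.1 holds for all tolerances allowed by (1.5). The necessity of the order $\sqrt2$ and the optimality of the constant $b^*$ have been proved only for accurate steps. With looser tolerances the CG residual can dominate or cancel the second term in (2.6), and we have not determined the best order or constant in that case.

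Our results assume exact arithmetic and the projection defined by the trust region scaling of [3]. A preconditioner that rescales the slacks by a power of $\mu$ moves the small eigenvalues, and our lower bounds do not apply to it.
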